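\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Multiple Descent in Multi--Task Learning: Superpolynomial Examples and Subexponential Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combining related tasks has been observed to postpone and to mitigate the double descent peak. This paper asks how far that observation extends. We consider $T$ misspecified linear regression tasks with isotropic Gaussian inputs, coupled by a quadratic penalty, and count the interpolation thresholds met as the model size grows. The main result is that the largest possible number is $\exp(T^{1/2+o(1)})$. Specifically, we construct couplings for which a single task has at least $2^{\sqrt{2T}-5/2}$ diverging peaks separated by bounded valleys, and we prove that no couplings give more than $T^{(4+o(1))\sqrt T}$. Earlier constructions of multiple descent yield a number of peaks linear in the number of groups or feature blocks. We also show that the maximum is exactly $T+1$ for the usual mean--regularized formulation, and at most $T^2$ whenever every task has bounded error between the peaks.
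\end{abstract}

\section{Introduction}
\subsection{Motivation}
The generalization error of nearly unregularized least squares has one peak, at the \textit{interpolation threshold} where the number of parameters $k$ equals the number of samples $n$ \cite{belkin}. Alrashdi, Dhifallah and Sifaou \cite{source} give a precise analysis of $T$ tasks trained jointly with the mean--regularized penalty of \cite{ep}. They observe empirically that sharing moves the regression peak from $k=n$ towards $k=Tn$, and that combining many tasks mitigates it.

It is natural to try to turn this into a guarantee that covers unequal sample sizes and the general quadratic penalties of \cite{emp}. Any such guarantee has to control the number of peaks. With isotropic inputs, one might expect about one peak per task. We show that this is correct for the penalty studied in \cite{source}, but that for general penalties no polynomial in $T$ bounds the number of peaks.

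\subsection{Summary of Contributions}
We work in the regression model of \cite{source}. Let $\mathcal N(T)$ be the largest number of interpolation thresholds that $T$ tasks can have as the model size varies. Our main result is
\begin{equation}\label{main}
2^{\sqrt{2T}-5/2}\le \mathcal N(T)\le T^{(4+o(1))\sqrt T}.
\end{equation}
The lower bound comes from an explicit family in which the tasks implement a binary counter (Theorem~\ref{th_lower}). The upper bound holds for all sample sizes and all positive definite couplings (Theorem~\ref{th_upper}).

Two further results identify when the favorable behavior survives. The mean--regularized formulation has at most $T+1$ thresholds, and this number is attained (Theorem~\ref{th_mean}). Couplings that keep every task's error bounded between the peaks, which include all graph penalties, have at most $T^2$ (Theorem~\ref{th_safe}).

\subsection{Related Work}
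Several peaks can be produced by separating the scales of the input covariance \cite{nakkiran,bodin}, by combining random feature models \cite{meng}, or by choosing the law of each added feature \cite{chen}. Closest to our setting, Moisescu-Pareja and Dohmatob \cite{md} obtain $K$ peaks from $K$ data groups with separated scales. In all these constructions each new peak uses a new scale, block, feature or group. In ours, $m(m+1)/2$ tasks give $2^{m-1}$ peaks.

Huang, Ye, Laha and Austern \cite{huang} locate the peaks of ridgeless regression through maximum matchings in the zero pattern of a variance profile. Our example uses weighted matchings, and our question is the extremal number of peaks. We are not aware of an earlier superpolynomial lower bound or subexponential upper bound in the number of tasks or groups.

Formulas for the multi--task error appear in \cite{ashton,ilbert,source}. Proposition~\ref{prop} is a standard formula of this kind, proved here for completeness. Our arguments also use the link between determinantal measures and matroids \cite{lyons} and the greedy description of submodular polyhedra \cite{edmonds}. The recursive doubling in our example is in the spirit of Zadeh's flow network \cite{zadeh}. There a single flow value varies and there are exponentially many breakpoints. Here the model size rescales all capacities at once, which is what leads to the exponent $\sqrt T$. The count of scales in Appendix~\ref{app_upper} is a variant of a lemma of Goemans reported in \cite{radzik}.

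\subsection{Notations}
We write $[T]=\{1,\dots,T\}$ and $y(S)=\sum_{t\in S}y_t$. The indicator vector of $S$ is $\one_S$, the all--ones vector is $\one$, and $e_t$ is a standard basis vector. The principal submatrix of $K$ on $S$ is $K_S$, and $\circ$ is the Hadamard product. Inequalities between vectors or matrices, and the operations $\vee$, $\wedge$, $(\cdot)_+$ and $\lfloor\cdot\rfloor$, are entrywise. The semidefinite order is $\preceq$.

\section{Learning Models}
\subsection{Training Model}
Task $t\in[T]$ has $n_t$ samples with inputs $a_{t,i}\in\R^p$ and labels
\[
y_{t,i}=a_{t,i}^\top\xi_t,\qquad \xi_t=v_0+\sigma v_t ,
\]
where $\sigma\ge0$ is fixed and arbitrary. The learner sees only the subvector $b_{t,i}\in\R^k$ of $a_{t,i}$ indexed by a set $\mathcal S$ of size $k$.

\begin{assumption}[Input/Hidden Vectors]\label{as1}
The inputs are standard Gaussian and $v_0,\dots,v_T$ are uniform on the unit sphere. These vectors and $\mathcal S$ are mutually independent.
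\end{assumption}

\begin{assumption}[High--dimensional Asymptotics]\label{as2}
The number of tasks is fixed. As $p\to\infty$, we have $n_t/p\to\nu_t>0$ and $k/p\to\theta\in(0,1)$.
\end{assumption}

We keep $\nu$ fixed, vary the \textit{model size} $\theta$, and put $x_t=\nu_t/\theta$. In the notation of \cite{source}, $\alpha_t=1/\nu_t$ and $\kappa_t=1/x_t$.

\subsection{A Multi--Task Learning Algorithm}
A \textit{coupling} is a positive definite matrix $\Gamma\in\R^{T\times T}$. The estimates $\widehat w_1,\dots,\widehat w_T\in\R^k$ minimize
\begin{equation}\label{alg}
\sum_{t=1}^T\frac1{2n_t}\sum_{i=1}^{n_t}\big(y_{t,i}-b_{t,i}^\top w_t\big)^2+\frac12\sum_{s,t=1}^T\Gamma_{st}\,w_s^\top w_t .
\end{equation}
We call $\Gamma$ a \textit{graph coupling} if its off--diagonal entries are nonpositive and $\Gamma\one\ge0$. The penalty is then a nonnegative combination of the terms $\|w_t\|^2$ and $\|w_s-w_t\|^2$. The \textit{mean--regularized} formulation of \cite{ep,source} is the graph coupling
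\begin{equation}\label{mean}
\Gamma=\gamma_1I+\gamma_2\big(I-\one\one^\top/T\big),\qquad\gamma_1>0,\ \gamma_2\ge0 .
\end{equation}

\subsection{Performance Measure}
The generalization error of task $t$ is its mean squared error on a new sample, $\mathcal E_{p,t}=\|\widehat w_t-\xi_{t,\mathcal S}\|^2+\|\xi_{t,\mathcal S^c}\|^2$.

\begin{proposition}[Limiting Error]\label{prop}
There is a unique $d\in(0,1)^T$ such that, with $D=\diag(d)$ and $G=(\Gamma+D)^{-1}$,
\begin{equation}\label{fp}
d_tG_{tt}=x_t(1-d_t),\qquad t\in[T].
\end{equation}
Put $J=GD$, $Q=\one\one^\top+\sigma^2I$, and
\[
M_{ts}=J_{ts}^2/x_s,\qquad \psi_t=(1-\theta)Q_{tt}+\theta\big[(I-J)Q(I-J)^\top\big]_{tt}.
\]
Under Assumptions \ref{as1} and \ref{as2}, $\mathcal E_{p,t}$ converges in probability to $E_t(\theta;\Gamma)$, where $E=(I-M)^{-1}\psi$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app_limit}.
\end{proof}

For fixed $\Gamma$ the error is smooth in $\theta$. As with a single task, singularities appear only along a sequence of penalties.

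\begin{definition}[Interpolation Threshold]\label{def}
Fix $\nu$ and a sequence of couplings $(\Gamma_\ell)_{\ell\ge1}$. A point $\theta^\star\in(0,1)$ is a \emph{threshold of task $t$} if, for every sufficiently small $\epsilon>0$,
\[
\lim_{\ell\to\infty}\ \frac{\max_{|\theta-\theta^\star|\le\epsilon}E_t(\theta;\Gamma_\ell)}{E_t(\theta^\star-\epsilon;\Gamma_\ell)+E_t(\theta^\star+\epsilon;\Gamma_\ell)}=\infty .
\]
It is a \emph{threshold} if it is a threshold of some task. We denote by $\mathcal N(T)$ the supremum of the number of thresholds over all $\nu$ and $(\Gamma_\ell)$.
\end{definition}

For $T=1$, $\nu_1<1$ and $\Gamma_\ell=1/\ell$, this gives the classical threshold $k=n_1$. We will see that every threshold belongs to the finite set
\[
\Theta=\{\nu(S)/r:\ \emptyset\ne S\subseteq[T],\ r\in[2T]\}.
\]
This set can have exponentially many points. The question is how many of them one sequence of couplings can turn into peaks.

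\section{Mean--Regularized Multi--Task Formulation}
We first settle the question for the penalty analyzed in \cite{source}.

\begin{theorem}[Mean--Regularized Thresholds]\label{th_mean}
Consider the couplings \eqref{mean}, and let $\Theta_0=\{\nu_1,\dots,\nu_T,\nu([T])\}$.
\begin{enumerate}
\item[(a)] On every compact interval in $(0,1)\setminus\Theta_0$, all errors $E_t$ are bounded uniformly in $\gamma_1$ and $\gamma_2$. Hence there are at most $T+1$ thresholds.
\item[(b)] If $\nu([T])<1$, $\gamma_1=\ell^{-2}$ and $\gamma_2=\ell^{-1}$, then every point of $\Theta_0$ is a threshold.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_mean}.
\end{proof}

Thus $T\ge2$ tasks with distinct sample sizes can have exactly $T+1$ thresholds. With equal sample sizes, only $\kappa=1$ and $\kappa=T$ are possible. In particular, the peak observed in \cite{source} to travel between these two values has bounded height at each intermediate location, however the penalty is tuned.

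\section{General Multi--Task Formulation}
\subsection{Definitions}\label{sec_ex}
Fix $m\ge1$. Our example has $T=m(m+1)/2$ tasks, indexed by the pairs $(i,j)$ with $1\le i\le j\le m$. The pair $(1,1)$ is also called task $1$. With $\eta=1/(8(m+1)!)$, the sample sizes are
\begin{equation}\label{sizes}
\nu_{ij}=\eta\,j!\quad(i<j),\qquad \nu_{ii}=\frac12-\eta\Big((i+1)!+\sum_{j=i+1}^mj!\Big).
\end{equation}
The expression in parentheses increases with $i$, so $1/2>\nu_{11}\ge\dots\ge\nu_{mm}=3/8$.

The tasks share $m$ latent components. Join task $(i,j)$ to the components $i$ and $j$, and give the edges of this bipartite graph the costs
\[
c_{(1,1),1}=-2^{m-1},\qquad c_{(i,j),i}=-2^m\ \ \big((i,j)\ne(1,1)\big),\qquad c_{(i,j),j}=-2^m+2^{j-2}\ \ (i<j).
\]
Fix algebraically independent numbers $\alpha_{th}\in[1,2]$, one for each edge $(t,h)$. Let $A_\ell\in\R^{T\times m}$ have entries $\alpha_{th}\ell^{-c_{th}/2}$ on the edges and zeros elsewhere, and set
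\begin{equation}\label{coupling}
\Gamma_\ell=(I+A_\ell A_\ell^\top)^{-1}.
\end{equation}

\subsection{Asymptotic Predictions}
\begin{theorem}[Superpolynomially Many Thresholds]\label{th_lower}
For the sample sizes \eqref{sizes} and the couplings \eqref{coupling}, the $2^{m-1}$ distinct points
\[
\theta_F=\nu_{11}+\sum_{j\in F}\nu_{1j},\qquad F\subseteq\{2,\dots,m\},
\]
are all thresholds of task $1$. Moreover, $\sup_\ell E_1(\theta;\Gamma_\ell)<\infty$ for every $\theta\in(0,1)\setminus\Theta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

Together with Proposition~\ref{prop}, this is a statement about the estimator \eqref{alg} itself. There is a constant $C=C(m,\sigma)$ with the following property. For every level $\Lambda$, there are one coupling and $2^m+1$ increasing model sizes at which, with probability tending to one, the error of task $1$ is alternately below $C$ and above $\Lambda$.

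The next theorem shows that the exponent $\sqrt T$ of the example cannot be improved by more than a logarithmic factor.

\begin{theorem}[Universal Upper Bound]\label{th_upper}
As $T\to\infty$, we have $\mathcal N(T)\le T^{(4+o(1))\sqrt T}$.
\end{theorem}
\begin{proof}
We attach a polyhedron to each gap between thresholds and show that these polyhedra have disjoint interiors. We then find in each interior a point described by $O(\sqrt T\log T)$ bits. The details are in Appendix~\ref{app_upper}.
\end{proof}

\begin{corollary}[Maximal Number of Descents]
The bounds \eqref{main} hold. In particular, $\mathcal N(T)=\exp(T^{1/2+o(1)})$.
\end{corollary}
\begin{proof}
The largest $m$ with $m(m+1)/2\le T$ exceeds $\sqrt{2T}-3/2$. Apply Theorem~\ref{th_lower} and add uncoupled tasks, which do not change $E_1$. The upper bound is Theorem~\ref{th_upper}.
\end{proof}

\subsection{Couplings with Bounded Errors}
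The couplings \eqref{coupling} are very ill--conditioned, and Theorem~\ref{th_lower} controls the valleys of task $1$ only. The second restriction cannot be removed.

\begin{theorem}[Bounded Errors]\label{th_safe}
Suppose that $\sup_\ell\max_tE_t(\theta;\Gamma_\ell)<\infty$ for all but finitely many $\theta\in(0,1)$. Then there are at most $T^2$ thresholds. The hypothesis holds for every sequence of graph couplings.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_safe}.
\end{proof}

\section{Conclusion}
Mean regularization creates at most one threshold beyond those of the separate tasks. This behavior does not extend to general quadratic couplings, for which the worst case is $\exp(T^{1/2+o(1)})$ thresholds even with isotropic inputs. Our results concern the squared loss. We leave open the factor $\log T$ between the exponents in \eqref{main}, and whether the order $T^2$ in Theorem~\ref{th_safe} is attained.

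\appendices
\section{Asymptotic Analysis of the Multi--Task Formulation}\label{app_limit}
\subsection{The Fixed Point}
Put $K=\Gamma^{-1}$, $u_t=\log d_t$ and $P=D^{1/2}GD^{1/2}$, so that $0\prec P\prec I$. For $u\in\R^T$ define
\[
\Phi(u)=\log\det(I+KD)=\log\sum_{S\subseteq[T]}\det(K_S)e^{u(S)},\qquad \mu(S)=\det(K_S)e^{u(S)-\Phi(u)}.
\]
Then $\mu$ is a probability measure on subsets of $[T]$. Differentiating both expressions for $\Phi$ gives
\[
\nabla\Phi=\mathbb E_\mu\one_S=(P_{tt})_t,\qquad \nabla^2\Phi=\Cov_\mu(\one_S)=\diag(P_{tt})-P\circ P .
\]
Thus $\Phi$ is nonnegative and convex. Its mixed second derivatives are nonpositive, so it is also submodular: $\Phi(u\vee v)+\Phi(u\wedge v)\le\Phi(u)+\Phi(v)$.

Equation \eqref{fp} reads $P_{tt}=x_t(1-d_t)$, which is the stationarity condition of
\begin{equation}\label{Psi}
\Phi(u)+\sum_tx_t(e^{u_t}-u_t).
\end{equation}
This function is strictly convex and coercive. The solution is therefore unique, and $P_{tt}>0$ forces $d_t<1$. The Hessian at the solution is
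\begin{equation}\label{H}
H=\Cov_\mu(\one_S)+\diag(x\circ d)=\diag(x)-P\circ P\succ0,
\end{equation}
so the solution is smooth in $(\theta,\Gamma)$.

The matrix $H$ is the Laplacian of a weighted graph on $V=\{0,1,\dots,T\}$, grounded at $0$:
\begin{equation}\label{lap}
v^\top Hv=\sum_{1\le s<t}\omega_{st}(v_s-v_t)^2+\sum_t\omega_{0t}v_t^2,\qquad \omega_{st}=P_{st}^2,\quad \omega_{0t}=x_td_t+(P-P^2)_{tt}.
\end{equation}
The entries of its inverse satisfy
\begin{equation}\label{green}
0\le H^{-1}_{ts}\le H^{-1}_{tt},\qquad H^{-1}_{tr}H^{-1}_{rs}\le H^{-1}_{rr}H^{-1}_{ts}.
\end{equation}
The first statement is the maximum principle. The second is an equality if $r\in\{s,t\}$. Otherwise, $H^{-1}_{ts}-H^{-1}_{tr}H^{-1}_{rs}/H^{-1}_{rr}$ is an entry of the inverse of the grounded Laplacian $H_{[T]\setminus r}$, and so is nonnegative.

Since $J_{ts}^2=P_{ts}^2d_s/d_t$, we have $I-M=D^{-1}H\diag(x)^{-1}D$. Hence $N=(I-M)^{-1}$ exists and
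\begin{equation}\label{N}
N_{ts}=x_tH^{-1}_{ts}\,d_s/d_t\ge0 .
\end{equation}

\subsection{Convergence of the Resolvent}
Let $B_t$ be the matrix with rows $b_{t,i}^\top$. Let $\Sigma$ be block diagonal with blocks $B_t^\top B_t/n_t$, and put $R=(\Sigma+\Gamma\otimes I_k)^{-1}$, so that $\|R\|\le\|K\|$. For a $kT\times kT$ matrix $Y$, let $\langle Y\rangle$ be the $T\times T$ matrix of the traces of its blocks, divided by $k$. Set $\widehat G=\langle R\rangle$ and $\widehat d_s=1/(1+\widehat G_{ss}/x_s)$.

Let $R^{(i)}$ be the resolvent without sample $i$ of task $s$. The Sherman--Morrison formula gives
\[
\langle\Sigma R\rangle_{sr}=\frac1{n_s}\sum_{i=1}^{n_s}\frac{b_{s,i}^\top R^{(i)}_{sr}b_{s,i}/k}{1+b_{s,i}^\top R^{(i)}_{ss}b_{s,i}/n_s}=\widehat d_s\widehat G_{sr}+o(1)\quad\text{almost surely}.
\]
The last step uses exponential concentration of Gaussian quadratic forms, a union bound over $i$, and the fact that $R-R^{(i)}$ has rank one and bounded norm. Therefore $(\Gamma+\diag\widehat d)\widehat G=I+o(1)$. Every limit point of $\widehat d$ solves \eqref{fp}, so $\widehat G\to G$.

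Fix $t$ and let $\Pi_t$ be the projection on block $t$. Replace $\Gamma$ by $\Gamma+\lambda e_te_t^\top$, and denote derivatives at $\lambda=0$ by primes. The second derivative of $\widehat G$ is bounded near $\lambda=0$, uniformly in $p$, so the first derivatives converge:
\[
\langle R\Pi_tR\rangle\to W:=-G'=G\diag(z)G,\qquad z=e_t+d'.
\]
Differentiating $1/d_s=1+G_{ss}/x_s$ gives $d_s'=d_s^2W_{ss}/x_s=\sum_rz_rM_{rs}$. Hence $z_s=N_{ts}$.

\subsection{Convergence of the Generalization Error}
Write the labels of task $s$ as $B_s\xi_{s,\mathcal S}+\varepsilon_s$. Given the hidden vectors, the $\varepsilon_s$ are independent of each other and of all the $B_r$. Their entries are independent centered Gaussians with variance $\|\xi_{s,\mathcal S^c}\|^2\to(1-\theta)Q_{ss}$. In stacked form,
\[
\widehat w-\xi_{\mathcal S}=-R(\Gamma\otimes I_k)\xi_{\mathcal S}+R\,(B_s^\top\varepsilon_s/n_s)_{s}.
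\]
Up to an error of norm $o(1)$, the vector $\xi_{\mathcal S}$ is Gaussian with covariance $Q\otimes I_k/p$. Since $R\Sigma R\preceq R$, both terms have conditional covariance of norm $O(1/p)$. Thus $\|\Pi_t(\widehat w-\xi_{\mathcal S})\|^2$ concentrates around the sum of the two conditional second moments.

The first moment tends to $\theta\tr(W\Gamma Q\Gamma)=\theta\sum_sN_{ts}(G\Gamma Q\Gamma G)_{ss}$, and $G\Gamma=I-J$. In the second, the noise variance of task $s$ is multiplied by $\tr(\Pi_tR\Pi_s\Sigma R)/n_s$. Using $\Sigma R=I-(\Gamma\otimes I_k)R$ and $\Gamma W=\diag(z)G-DW$, this factor tends to
\[
\frac{\delta_{st}G_{tt}-(\Gamma W)_{ss}}{x_s}=\frac{d_sW_{ss}-d_s'G_{ss}}{x_s}=d_s'\Big(\frac1{d_s}-\frac{G_{ss}}{x_s}\Big)=N_{ts}-\delta_{ts}.
\]
Adding $\|\xi_{t,\mathcal S^c}\|^2$ gives $\mathcal E_{p,t}\to(N\psi)_t$. This proves Proposition~\ref{prop}.

\section{Estimates Uniform in the Coupling}
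In Lemma~\ref{lem_unif}, the positive constants $c,C$ depend on $T,\nu,\sigma$ and the interval, and $C_\Lambda$ also depends on $\Lambda$. None depends on $\Gamma$. For sequences of couplings, constants and $O(\cdot)$ terms never depend on $\ell$.

\begin{lemma}[Uniform Estimates]\label{lem_unif}
Let $\theta$ range over a compact interval $\mathcal I\subset(0,1)$, possibly a single point.
\begin{enumerate}
\item[(a)] We have $E_t\ge1-\theta$ and $0\le-\partial u_t/\partial\theta\le CE_t$.
\item[(b)] If $\mathcal I\cap\Theta=\emptyset$, then every vertex of the graph \eqref{lap} is joined to $0$ by a path of edges of weight at least $c$, and $\|H^{-1}\|\le C$.
\item[(c)] If $\|H^{-1}\|\le\Lambda$ on $\mathcal I$, then $E_t\le C_\Lambda\max_sd_s/d_t$ and $\max_{\mathcal I}E_t\le C_\Lambda\min_{\mathcal I}E_t$. If in addition $\Gamma$ is a graph coupling, then $E_t\le C_\Lambda$.
\end{enumerate}
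\end{lemma}
\begin{proof}
Put $\chi=N\one$. Then $M\chi=\chi-\one=NM\one\ge0$. Since $(1-\theta)\one\le\psi\le C(\one+M\one)$, we obtain
\begin{equation}\label{chi}
(1-\theta)\one\le(1-\theta)\chi\le E\le C\chi .
\end{equation}

(a) Let a dot denote $\theta\,\partial/\partial\theta$. Differentiating \eqref{fp} gives $-\dot u=H^{-1}(x\circ(\one-d))$. By \eqref{green}, \eqref{N} and \eqref{chi}, we get $0\le-\dot u_t\le x([T])H^{-1}_{tt}\le CE_t$.

(b) Let $\emptyset\ne S\subseteq[T]$, and let $\lambda_i\in[0,1]$ be the eigenvalues of $P_S$. By \eqref{fp}, $x(S)=\sum_i\lambda_i+\sum_{t\in S}x_td_t$. Since $\lambda(1-\lambda)\ge\frac12\dist(\lambda,\{0,1\})$, the total weight of the edges leaving $S$ is
\[
\one_S^\top H\one_S=\sum_i\lambda_i(1-\lambda_i)+\sum_{t\in S}x_td_t\ge\tfrac12\dist\big(x(S),\{0,\dots,|S|\}\big)\ge c .
\]
Every cut thus contains an edge of weight at least $c/T^2$, which gives the paths. The Cauchy--Schwarz inequality along these paths and \eqref{lap} give $v_t^2\le Cv^\top Hv$ for all $v$ and $t$.

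(c) The first bound follows from \eqref{N} and \eqref{chi}. For the second, $U=\diag(\dot u)$ is bounded and $\dot J=JU-JUJ$. The inequality $2|J_{ts}J_{tr}J_{rs}|\le J_{ts}^2+J_{tr}^2J_{rs}^2$ then gives $|\dot M|\le C_\Lambda(M+M^2)$ entrywise. By \eqref{green} and \eqref{N}, $N^2\le(\tr N)N$ entrywise, and $\tr N\le\Lambda x([T])$. As $M\chi\le\chi$,
\[
|\dot\chi|=|N\dot M\chi|\le2C_\Lambda N\chi\le2C_\Lambda(\tr N)\chi .
\]
Integrating the resulting bound on the derivative of $\log\chi_t$ and using \eqref{chi} proves the claim.

For a graph coupling, $\Gamma+D$ is a grounded Laplacian, so $G\ge0$. Hence $J\ge0$ and $J\one=\one-G\Gamma\one\le\one$, and $M$ is bounded. Also, $\det(I-M)=\det H/\prod_tx_t$ is bounded below. Cramer's rule now bounds $N$, and \eqref{chi} bounds $E$.
\end{proof}

\begin{lemma}[Thresholds and Jumps]\label{lem_jump}
For a sequence of couplings, let $\Delta(\epsilon)=u(\theta^\star-\epsilon)-u(\theta^\star+\epsilon)\ge0$.
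\begin{enumerate}
\item[(a)] If $\theta^\star$ is a threshold, then $\theta^\star\in\Theta$, and $\|\Delta(\epsilon)\|\to\infty$ as $\ell\to\infty$ for all small $\epsilon>0$.
\item[(b)] Suppose that, for all small $\epsilon>0$, we have $\Delta_t(\epsilon)\to\infty$ while $E_t(\theta^\star\pm\epsilon)$ stays bounded. Then $\theta^\star$ is a threshold of task $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) follows from Lemma~\ref{lem_unif}(a) and the mean value theorem. For part (a), Lemma~\ref{lem_unif}(b),(c) show that $\theta^\star\in\Theta$. Take a small $\epsilon$, so that $\theta^+=\theta^\star+\epsilon\notin\Theta$, and suppose that $\Delta(\epsilon)$ is bounded along a subsequence. By monotonicity, $u(\theta)-u(\theta^+)$ is then bounded for $|\theta-\theta^\star|\le\epsilon$. So $\mu$ and $x\circ d$ at $\theta$ are pointwise at least $c$ times their values at $\theta^+$. A variance is a minimum of second moments about constants, so \eqref{H} gives $H(\theta)\succeq cH(\theta^+)$. By Lemma~\ref{lem_unif}(b),(c), the ratio in Definition~\ref{def} is bounded along the subsequence, a contradiction.
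\end{proof}

\section{Analysis of the Mean--Regularized Formulation}\label{app_mean}
Put $\gamma=\gamma_1+\gamma_2$, $a_t=d_t/(\gamma+d_t)$ and $A=\sum_ta_t$. The Sherman--Morrison formula gives
\[
P=\diag(a)+zz^\top,\qquad z_t=\sqrt{a_t(1-a_t)/\Omega},\qquad\Omega=T\gamma_1/\gamma_2+A,
\]
with $z=0$ if $\gamma_2=0$.

(a) By Lemma~\ref{lem_unif}(c), it suffices to bound $\|H^{-1}\|$. Suppose that it diverges along a sequence of parameters with $\theta\to\theta^\star\in(0,1)$. We show that $\theta^\star\in\Theta_0$.

We may assume that $d,a,z$ converge. The limit of $H$ is singular, so the limiting graph \eqref{lap} has a connected component $S$ with $0\notin S$. In the limit, $d=0$ on $S$, and $P_S$ is an orthogonal projection of trace $x(S)>0$. It is entrywise nonnegative and irreducible, so it has rank one by the Perron--Frobenius theorem. Hence $\theta^\star=\nu(S)$.

Suppose that $|S|\ge2$. The limit of $z$ is then positive on $S$ and zero elsewhere. The $2\times2$ principal minors of $P_S$ vanish in the limit, so $a\to0$ on $S$. This forces $\Omega\to0$, and therefore $a_t\to0$ for every $t$. If $t\notin S$ and $s\in S$, then $z_t/z_s\to0$, so eventually $a_t\le a_s$ and $d_t\le d_s\to0$. By \eqref{fp}, $P_{tt}\to\nu_t/\theta^\star>0$, whereas $P_{tt}=a_t+z_t^2\to0$. Thus $S=[T]$.

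(b) The errors are bounded outside $\Theta_0$, so by Lemma~\ref{lem_jump}(b) we only need to exhibit the jumps. If $\theta<\nu_t$, then $P_{tt}<1$ gives $d_t>1-1/x_t>0$. If $\theta>\nu_t$, then $a_t\le P_{tt}<x_t<1$, so $d_t=\gamma a_t/(1-a_t)\to0$. Hence $\nu_t$ is a threshold.

Now let $T\ge2$ and $\theta>\max_t\nu_t$, so that $P_{tt}\to x_t$ for every $t$. Since $A\le\Omega$ and $\sum_ta_t^2\le A^2$,
\[
A/\Omega\le\tr P\le A+1,\qquad P_{tt}\le a_t(1+1/A).
\]
If $\theta<\nu([T])$, then $\lim\tr P>1$. So $A$, and with it every $a_t$, is bounded below. If $\theta>\nu([T])$, then $\lim\tr P<1$, so $A=O(\gamma_1/\gamma_2)\to0$. Hence the jump of $u_t=\log\gamma+\log(a_t/(1-a_t))$ at $\nu([T])$ diverges. This proves Theorem~\ref{th_mean}.

\section{Analysis of the Example}\label{app_lower}
\subsection{A Binary Counter}
By induction, $2+\sum_{j=2}^{h-1}j!\le h!$ for all $h\ge2$. In particular, the points $\theta_F$ are distinct. Fix $F$ and $\zeta\in\{0,1\}$. Let $\beta_j=0$ for $j\in F$ and $\beta_j=1$ otherwise, and define
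\[
\tau=2+\sum_{j=2}^m\beta_j\,j!,\qquad q_i=\zeta\delta_{i1}+\sum_{j=i+1}^m\beta_j2^{j-2}\in[0,2^{m-1}].
\]
Then $\theta_F=1/2-\eta\tau$. We will use $q_i$ as the price of component $i$ in a transportation problem. In the next lemma, $s_{ij}$ is the load that task $(i,j)$ moves to component $j$, and $g_i$ is the spare capacity of component $i$, both in units of $\eta$.

\begin{lemma}[Counter]\label{lem_counter}
There are numbers $s_{ij}\in[0,j!]$, for $1\le i<j\le m$, with the following properties.
\begin{enumerate}
\item[(i)] If $q_i-q_j<2^{j-2}$ then $s_{ij}=0$, and if $q_i-q_j>2^{j-2}$ then $s_{ij}=j!$.
\item[(ii)] The numbers $g_i=(i+1)!-\tau+\sum_{j>i}s_{ij}-\sum_{h<i}s_{hi}$ satisfy $0\le g_i\le(m+1)!$ and $g_iq_i=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=1$ we have $g_1=0$. Let $m\ge2$, and let primes refer to $m-1$ with the same $\zeta,\beta_2,\dots,\beta_{m-1}$. Then $\tau=\tau'+\beta_mm!\le2\cdot m!$ and $q_m=0$. For $i<m$ we have $q_i=q_i'+\beta_m2^{m-2}$ with $0\le q_i'\le2^{m-2}$. Keep $s_{ij}=s_{ij}'$ for $j<m$, where the price differences are unchanged, and set
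\[
s_{im}=\beta_m(m!-g_i')\in[0,m!].
\]
Let $i<m$. If $\beta_m=0$, then $q_i-q_m\le2^{m-2}$, $s_{im}=0$ and $(g_i,q_i)=(g_i',q_i')$. If $\beta_m=1$, then $g_i=0$ and $q_i-q_m\ge2^{m-2}$. The inequality is strict only if $q_i'>0$, and then $g_i'=0$ and $s_{im}=m!$. Finally,
\[
(m+1)!\ge g_m\ge(m+1)!-2\cdot m!-(m-1)m!=0 .\qedhere
\]
\end{proof}

Let $x^\star=\nu/\theta_F$. Define a flow on the edges of the graph of Section~\ref{sec_ex} by
\[
f_{(i,i),i}=\nu_{ii}/\theta_F,\qquad f_{(i,j),i}=\eta(j!-s_{ij})/\theta_F,\qquad f_{(i,j),j}=\eta s_{ij}/\theta_F\quad(i<j).
\]
Its total at task $t$ is $x_t^\star$, which is at most $1$ because $\nu_t\le\nu_{11}\le\theta_F$. By \eqref{sizes}, its total at component $i$ is $1-\eta g_i/\theta_F\le1$. So $f$ is a fractional matching of a bipartite graph, and hence a convex combination of matchings.

Put $\pi_t=\min_h(c_{th}+q_h)$, the minimum being over the edges at $t$. Then
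\begin{equation}\label{pi}
\pi_1=q_1-2^{m-1}\le0,\qquad\pi_t\le-2^{m-1}\quad(t\ne1).
\end{equation}
By (i), $f$ uses only edges attaining the minimum. By (ii), it fills every component of positive price. Therefore
\begin{equation}\label{cs}
\sum_hq_h=\sum_{t,h}f_{th}q_h=x^\star\cdot\pi-c\cdot f .
\end{equation}

\subsection{From Prices to Thresholds}
For $u\le0$ we have $D\preceq I$. So $\det(I+KD)$ is within a factor $2^T$ of
\[
\det(I+A_\ell^\top DA_\ell)=\sum_{|S|=|S'|}\det\big((A_\ell)_{S,S'}\big)^2e^{u(S)},
\]
where we used the Cauchy--Binet formula. Each minor is a signed sum over matchings. Its leading power of $\ell$ cannot cancel, because the $\alpha_{th}$ are algebraically independent. Uniformly in $u\le0$, it follows that
\begin{equation}\label{trop}
\Phi(u)=\max_{\mathcal M}\sum_{(t,h)\in\mathcal M}(u_t-c_{th}\log\ell)+O(1),
\end{equation}
where $\mathcal M$ runs over all matchings, including the empty one.

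Averaging over the matchings that make up $f$ gives $\Phi(w)-x^\star\cdot w\ge-(c\cdot f)\log\ell-O(1)$ for all $w\le0$. At $v=\pi\log\ell\le0$, the maximum in \eqref{trop} is at most $\sum_hq_h\log\ell$. By \eqref{cs},
\begin{equation}\label{min1}
\Phi(v)-x^\star\cdot v\le\Phi(w)-x^\star\cdot w+O(1)\qquad\text{for all }w\le0 .
\end{equation}
Fix $\theta\ne\theta_F$. The solution $u=u(\theta)\le0$ minimizes \eqref{Psi}, so
\begin{equation}\label{min2}
\Phi(u)-x\cdot u\le\Phi(w)-x\cdot w+O(1)\qquad\text{for all }w\le0 .
\end{equation}
Take $w=u\wedge v$ in \eqref{min1} and $w=u\vee v$ in \eqref{min2}. Adding and using submodularity gives $(x-x^\star)\cdot(v-u)_+\le O(1)$. The opposite choice gives $(x^\star-x)\cdot(u-v)_+\le O(1)$. All coordinates of $x-x^\star$ have the sign of $\theta_F-\theta$, so
\begin{equation}\label{sand}
u(\theta)\ge\pi\log\ell-O(1)\ \text{ if }\theta<\theta_F,\qquad u(\theta)\le\pi\log\ell+O(1)\ \text{ if }\theta>\theta_F .
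\end{equation}
Using $\zeta=1$ in the first bound and $\zeta=0$ in the second, we obtain for each small $\epsilon>0$
\[
u_1(\theta_F-\epsilon)-u_1(\theta_F+\epsilon)\ge\log\ell-O(1).
\]

It remains to bound $E_1$ at a fixed $\theta\notin\Theta$. By Lemma~\ref{lem_unif}(b),(c), it suffices to bound $\max_td_t/d_1$. If $\theta<\nu_{11}$, then $d_1>1-1/x_1>0$, while all $d_t<1$. If $\theta>\nu_{11}=\theta_\emptyset$, then \eqref{pi} and \eqref{sand} give $d_t=O(\ell^{-2^{m-1}})$ for $t\ne1$. On the other hand, $G\preceq K$ and \eqref{fp} give $1/d_1\le1+K_{11}/x_1=O(\ell^{2^{m-1}})$. The ratio is bounded in both cases. Lemma~\ref{lem_jump}(b) completes the proof of Theorem~\ref{th_lower}.

\section{Proof of the Upper Bound}\label{app_upper}
Let $\theta_1<\dots<\theta_L$ be the thresholds, which lie in $\Theta$. For $i<L$, let $\vartheta_i$ be the midpoint of $\theta_i$ and the next point of $\Theta$. For $i<j$, Lemmas \ref{lem_unif}(a) and \ref{lem_jump}(a) show that $u(\vartheta_i)-u(\vartheta_j)$ is nonnegative with norm tending to infinity. Pass to a subsequence along which the directions of these differences converge, and along which $d$, $P$ and $\mu$ converge at every $\vartheta_i$.

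\subsection{Disjoint Polyhedra}
Using the limits at $\vartheta_i$, define $U=\{t:d_t>0\}$ and
\[
\mathcal P_i=\operatorname{conv}\{\one_S:\mu(S)>0\}+\operatorname{cone}\{e_t:t\in U\}\subset\R^T .
\]
By Lemma~\ref{lem_unif}(b), the limit of the matrix \eqref{H} is positive definite. So $\mathcal P_i$ lies in no hyperplane.

The interiors of these polyhedra are disjoint. Indeed, let $i<j$, and let $a\ge0$ be the limiting unit direction of $u(\vartheta_i)-u(\vartheta_j)$. Take $S$ and $S'$ in the limiting supports at $\vartheta_i$ and $\vartheta_j$, respectively. Before the limit,
\[
\exp\big[(u(\vartheta_i)-u(\vartheta_j))\cdot(\one_S-\one_{S'})\big]=\frac{\mu_{\vartheta_i}(S)\mu_{\vartheta_j}(S')}{\mu_{\vartheta_i}(S')\mu_{\vartheta_j}(S)}
\]
is bounded away from zero, so $a\cdot\one_S\ge a\cdot\one_{S'}$. If $d_t(\vartheta_j)$ has a positive limit, then $u_t(\vartheta_i)-u_t(\vartheta_j)\le-u_t(\vartheta_j)$ is bounded, so $a_t=0$. Hence $a\cdot y\ge a\cdot y'$ for all $y\in\mathcal P_i$ and $y'\in\mathcal P_j$.

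\subsection{A Submodular Description}
Fix $i$ and write $\mathcal P=\mathcal P_i$ and $\vartheta=\vartheta_i$. Extend each $y\in\R^T$ to $V=\{0,\dots,T\}$ by $y_0=-y([T])$. We claim that
\begin{equation}\label{sub}
\mathcal P=\{y:\ y(S)\le f(S)\text{ for all }S\subseteq V\}
\end{equation}
for a submodular $f:2^V\to\mathbb Z\cup\{+\infty\}$ with $f(\emptyset)=f(V)=0$ and $f(V\setminus t)\le0$ for $t\in[T]$.

Let $Y=[P^{1/2},(I-P)^{1/2}]\in\R^{T\times2T}$, a matrix of rank $T$. Before the limit, and hence also in the limit,
\[
\sum_S\mu(S)\prod_{t\in S}z_t=\det\big(I+P(\diag(z)-I)\big)=\det\big(Y\diag(z,\one)Y^\top\big).
\]
By the Cauchy--Binet formula, the support of $\mu$ consists of the intersections with $[T]$ of the column bases of $Y$. Let $t\in[T]$ stand for column $t$ of $Y$, and let $0$ stand for the last $T$ columns together. Define
\[
f(S)=\begin{cases}\operatorname{rank}(S)-T,&0\in S,\\ \operatorname{rank}(S),&0\notin S,\ S\cap U=\emptyset,\\ +\infty,&\text{otherwise.}\end{cases}
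\]
The sets with finite value are closed under union and intersection, so $f$ has the stated properties. Clearly $\mathcal P$ satisfies the inequalities in \eqref{sub}.

Conversely, let $a\cdot y$ be bounded above on $\mathcal P$, and put $a_0=0$. Then $a\le0$ on $U$, so $f$ is finite on each level set $S_\lambda=\{t\in V:a_t>\lambda\}$. A basis chosen greedily in decreasing order of $a$ gives a point of $\mathcal P$ with $y(S_\lambda)=f(S_\lambda)$ for all $\lambda$. Since $a\cdot y=\int y(S_\lambda)\,\mathrm d\lambda$, this point maximizes $a\cdot y$ over the right side of \eqref{sub}. The claim follows by separation.

Let $x=\nu/\vartheta$ and $\bar x=x\wedge(2\cdot\one)$. By \eqref{fp}, $x=\mathbb E_\mu\one_S+x\circ d$, and $\mathbb E_\mu\one_S\le\one$. Hence $\bar x\in\mathcal P$, and $\bar x\pm e_t\in\mathcal P$ whenever $x_t\ge2$. The slack $h(S)=f(S)-\bar x(S)$ is nonnegative and submodular. In particular,
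\begin{equation}\label{slack}
\max\{h(S\cup S'),h(S\cap S')\}\le h(S)+h(S'),\qquad h(V\setminus t)\le x_t .
\end{equation}

\subsection{An Interior Point with a Short Description}
Put $n=T+1$ and
\[
\Theta'=\{\nu(B)/r:\ B\subseteq[T],\ 1\le|B|\le\sqrt T,\ r\in[2T]\},\qquad |\Theta'|\le2Tn^{\sqrt T}.
\]
Let $\theta'\in\Theta'$ minimize $|\theta'/\vartheta-1|$, and call the minimum $\delta$. Then $0<\delta<1$, because $\vartheta\notin\Theta$ and $\min\Theta\in\Theta'$. By this choice,
\begin{equation}\label{far}
|x(B)-r|\ge\delta\qquad\text{whenever }B\subseteq[T],\ 1\le|B|\le\sqrt T,\ r\in[2T].
\end{equation}
Set $\epsilon=\delta/(4n^4)$ and $Z=\{t\in[T]:x_t\le n^2\epsilon\}$. Call $S\subseteq V$ \textit{tight} if $h(S)\le\epsilon$. For $t\in V$, let $C_t$ be the intersection of all tight sets containing $t$. At most $n$ of these sets suffice to form it, so $h(C_t)\le n\epsilon$ by \eqref{slack}. Put $s$ and $t$ in the same \textit{class} if $C_s=C_t$, that is, if no tight set separates them.

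\textit{Step 1: at most $\sqrt T+1$ classes meet $V\setminus Z$.}
Let $B$ be a class with $0\notin B$, and let $t\in B$. If $x_t\ge2$, then $\bar x\pm e_t\in\mathcal P$, so every set separating $t$ from $0$ has slack at least $1$. This would put $0$ in $B$. Hence $\bar x=x$ on $B$.

The set $C_t\setminus B$ is the union of the sets $C_s$ over its elements $s$, so its slack is at most $n^2\epsilon$. Thus $x(B)$ is within $n^2\epsilon<\delta$ of the integer $r=f(C_t)-f(C_t\setminus B)$, and $0\le r\le2T$. If $r=0$, then $B\subseteq Z$. Otherwise $|B|>\sqrt T$ by \eqref{far}, and there are at most $\sqrt T$ such classes.

\textit{Step 2: a connected directed graph.}
Draw an arc $s\to t$ whenever $t\in C_s\setminus Z$ and $t\ne s$. No arc leaves a tight set, and no arc enters an element of $Z$. If no arc leaves a set $S$, then
\[
S=\bigcup_{s\in S}\Big(C_s\cap\bigcap_{t\in Z\setminus s}(V\setminus t)\Big),
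\]
and \eqref{slack} gives $h(S)\le n(n\epsilon+n^3\epsilon)<1/2$.

Suppose that no arc joins a set $S\ne\emptyset,V$ to its complement in either direction. Then the nonnegative integer $f(S)+f(V\setminus S)=h(S)+h(V\setminus S)$ is zero. So $y(S)$ is constant on $\mathcal P$, which is impossible since $\mathcal P$ lies in no hyperplane. Consequently, some arc enters each tight set other than $\emptyset$ and $V$, and some arc leaves each $t\in Z$.

\textit{Step 3: an inward direction.}
Give the arcs positive integer weights, so that the weights leaving each $t\in Z$ sum to $n$ and all other weights equal $1$. The total weight is at most $n^2$. Let $v\in\mathbb Z^V$ be the weighted sum of the vectors $e_s-e_t$ over all arcs $s\to t$. Then
\[
v(V)=0,\qquad v_t=n\ \ (t\in Z),\qquad|v(S)|\le n^2\ \ (S\subseteq V),\qquad v(S)\le-1\ \ (S\ne\emptyset,V\text{ tight}).
\]
In each class $B\not\subseteq Z$, move the total $v(B\setminus Z)$ to one element of $B\setminus Z$ and set the other entries on $B\setminus Z$ to zero. Tight sets are unions of classes, so all four properties persist. By Step 1, $v$ now has at most $\sqrt T+1$ nonzero entries outside $Z$.

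\textit{Step 4: rounding.}
Let $\eta$ be the power of two with $\delta/(16n^7)<\eta\le\delta/(8n^7)$. In $\R^T$, define
\[
x^\circ=\eta\lfloor\bar x/\eta\rfloor,\qquad y=x^\circ+n\eta\,v .
\]
For every $S\subseteq V$ we have $|x^\circ(S)-\bar x(S)|<n\eta$. If $S\ne\emptyset,V$ is tight, then $y(S)<\bar x(S)\le f(S)$. If $S$ is not tight, then $y(S)\le\bar x(S)+2n^3\eta\le\bar x(S)+\epsilon<f(S)$. By \eqref{sub}, $y$ lies in the interior of $\mathcal P$.

\subsection{Counting the Descriptions}
The interiors are disjoint, so different indices $i$ give different tuples $(\theta',\eta,x^\circ,v)$. We count the possible tuples.

\textit{Choices of $v$.} The set $Z$ consists of the tasks whose $\nu_t$ lies below some level, so it has at most $n$ possible values. Listing the positions and values of the remaining nonzero entries leaves at most $n(3n^3)^{\sqrt T+1}$ choices for $v$.

\textit{Choices of $\eta$ given $\theta'$.} The case $\delta\ge1/2$ gives at most two values. Otherwise $\vartheta$ is within a factor $2$ of $\theta'$. As $\vartheta$ is the midpoint of two points of $\Theta$, we can write $|\vartheta-\theta'|=(w\cdot\nu)/r$ with $w\in\mathbb Z^T$, $\|w\|_\infty\le8T^2$ and $1\le r\le16T^3$. The dyadic interval containing $w\cdot\nu$ therefore determines $\eta$ up to $O(\log n)$ choices.

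Suppose that the positive numbers $w\cdot\nu$ with $\|w\|_\infty\le8T^2$ meet $2g$ dyadic intervals. Using every second interval, we can select $g$ of them, each more than twice the previous one. Their $2^g$ subset sums are distinct, and each is an integer combination of the $\nu_t$ with coefficients bounded by $8gT^2$. So $2^g\le(16gT^2+1)^T$, which gives $g=O(T\log n)$. Thus $\eta$ has $n^{O(1)}$ possible values.

\textit{Choices of $x^\circ$ given $\theta'$ and $\eta$.} For $a,\lambda>0$ we have $|\min(\lambda a,2)-\min(a,2)|\le2|\lambda-1|$. Hence $\bar x_t$ is within $2\delta<32n^7\eta$ of $\min(\nu_t/\theta',2)$, and each coordinate of $x^\circ$ takes $O(n^7)$ values. All coordinates are nonincreasing in $\vartheta$, so the vector $x^\circ$ takes $O(n^8)$ values.

All constants in this count are absolute. Multiplying the four counts gives
\[
L-1\le n^{O(1)}(3n^4)^{\sqrt T}=T^{(4+o(1))\sqrt T},
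\]
which proves Theorem~\ref{th_upper}.

\section{Analysis of Couplings with Bounded Errors}\label{app_safe}
Graph couplings satisfy the hypothesis of Theorem~\ref{th_safe} by Lemma~\ref{lem_unif}(b),(c). Now assume the hypothesis. Interlace the $L$ thresholds with points $\vartheta_0<\dots<\vartheta_L$ outside $\Theta$ at which all errors are bounded. At each of these points $E=\psi+ME\ge(1-\theta)M\one$, so $J$ is bounded.

Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of $\Gamma_\ell$. We claim that each $u_t(\vartheta_i)$ is within a constant $C$ of one of the $T+1$ numbers $0,\log\lambda_1,\dots,\log\lambda_T$.

Since $J_{ts}^2=\omega_{st}d_s/d_t$ and $J_{st}^2=\omega_{st}d_t/d_s$, the difference $u_s-u_t$ is bounded along every edge with $\omega_{st}\ge c$. By Lemma~\ref{lem_unif}(b), it therefore suffices to treat a task with $\omega_{0t}\ge c$. If $x_td_t\ge c/2$, then $u_t=O(1)$. Otherwise, the vector $v=Je_t=d_tGe_t$ satisfies
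\[
v^\top\Gamma v/d_t=(P-P^2)_{tt}\ge c/2,\qquad\|v\|=O(1),\qquad\|\Gamma v\|/d_t=\|(I-J)^\top e_t\|=O(1).
\]
Expand $v$ in an orthonormal eigenbasis of $\Gamma$ and put $r_j=\lambda_j/d_t$. Then $\sum_jv_j^2r_j\ge c/2$ and $\sum_jv_j^2(1+r_j^2)=O(1)$. So $r_j/(1+r_j^2)$ is bounded below for some $j$, which proves the claim.

By Lemma~\ref{lem_jump}(a), for large $\ell$ some coordinate of $u$ falls by more than $2C$ in each of the $L$ steps from $\vartheta_{i-1}$ to $\vartheta_i$. Each coordinate is nonincreasing and stays within $C$ of a set of $T+1$ numbers, so it can do this at most $T$ times. Hence $L\le T^2$, which proves Theorem~\ref{th_safe}.

\end{document}
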